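# Inferring bounds on the return of a policy whose tightness adapts optimally to the system

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fonteneau, Murphy, Wehenkel and Ernst bound the return of a policy from one-step transitions of a deterministic Lipschitz system. Their gap is at most the sample dispersion times a constant that can be exponential in the horizon. We give a bound of the same complexity whose gap is controlled by the unknown sensitivity of the actual system. The gap is linear in the horizon for stable closed loops, even when earlier bounds are exponentially loose. We then prove a converse for each individual system. When the assumed Lipschitz constants are sufficiently conservative, no valid bound has a better guarantee at any horizon, up to a factor in the dispersion that tends to one. Without such a hypothesis, achieving any constant factor is NP-hard.**

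## I. Introduction

In medicine and engineering, a control policy must often be certified from recorded data before it is applied. Consider a deterministic system with Lipschitz dynamics and rewards, a horizon $T$, and $n$ recorded transitions. Fonteneau, Murphy, Wehenkel and Ernst [3] compute in $O(Tn^2)$ operations a lower bound $B^*$ on the return $J$ of a policy. Their main theorem states that $J-B^*\le C\alpha^*$, where $\alpha^*$ is the dispersion of the sample. The constant $C$ depends only on $T$ and on the assumed Lipschitz constants, so overestimating these can have an exponential cost.

The best valid bound was later formulated as a min max problem [4], which is NP-hard and has polynomial relaxations [2]. In the discounted case, Lipschitz value iteration [12] has a gap proportional to the dispersion and to a Lipschitz constant of the value function, which the user must supply. These results leave open how tight a bound can be *on the system that produced the data*.

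We answer this question in terms of a function $\Omega(a)$. It is the return that the actual system can lose when its transitions and rewards are disturbed by $a$ times the assumed Lipschitz constants. Given $\alpha\ge\alpha^*$, we compute in $O(Tn^2)$ operations a valid bound $\hat B$ with

$$J-\hat B\le\Omega\big((1+2\eta)\alpha\big).$$

Here $\eta$ does not depend on $T$ and is small when the assumed constants are conservative. Conversely, for small $\eta$ and under a margin condition at the boundary of the state space, there are samples of dispersion at most $\alpha$ on which *every* valid bound has a gap of at least

$$\Omega\big((1-O(\sqrt\eta))\alpha\big).$$

The implied constant depends only on the Lipschitz constant of the policy.

The first inequality adapts a known technique, the finite abstraction. Abstractions bound value functions [10], can be sandwiched between a known system and a disturbed version of it [8], and can be built from data [11]. A data-driven cost bound whose error involves the true model appears, in continuous time, in [7].

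The converse is our main contribution. Requiring validity over a class while measuring tightness at one member follows the theory of adaptive confidence intervals [1]. The closest converse we know is [5, Theorem 2], which alters one transition in a region that the trajectory visits only once. At long horizons trajectories revisit the same regions, and a time-invariant system cannot apply unrelated disturbances at each visit. We overcome this by inserting small expanding branches between the data points, with controlled Lipschitz constants. This idea is inspired by generic shadowing [9] and covering relations [13].

Section II states the problem and Section III introduces $\Omega$. Sections IV and V construct the bound and establish its tightness. Section VI proves the converse, Section VII proves the hardness result, and Section VIII concludes.

## II. Formulation of the problem

The state space $X$ and the action space $U$ are subsets of normed spaces $E$ and $E'$. We set $Z=X\times U$ and $\|(x,u)\|=\|x\|+\|u\|$, and write $\mathbb B(x,a)$ for a closed ball of $E$. An initial state $x_0$ and a policy $h(t,x)$, which is $L_h$-Lipschitz in $x$, are given. We put

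$$\pi_t(x)=(x,h(t,x)),\qquad H=1+L_h,$$

so that $\pi_t$ is $H$-Lipschitz.

A system consists of dynamics $f:Z\to X$ and a reward $\rho:Z\to\mathbb R$. Its return is $\sum_{t=0}^{T-1}\rho(\pi_t(x_t))$, where $x_{t+1}=f(\pi_t(x_t))$. It is *admissible* if $f$ and $\rho$ are Lipschitz with the known constants $L_f>0$ and $L_\rho>0$.

From now on $(f,\rho)$ is the actual system, which is admissible and unknown, and $J$ is its return. Its smallest Lipschitz constants $\ell_f\le L_f$ and $\ell_\rho\le L_\rho$ are also unknown. The analysis uses the ratios

$$\mu=\max\Big\{\frac{\ell_f}{L_f},\frac{\ell_\rho}{L_\rho}\Big\},\qquad \eta=\max\Big\{\frac{1+H\ell_f}{L_f},\frac{H\ell_\rho}{L_\rho}\Big\}.\tag{1}$$

They satisfy $\mu\le\min\{1,\eta\}$ and $1/L_f\le\eta\le H+1/L_f$.

A sample is a finite set $\mathcal F=\{(x^l,u^l,r^l,y^l)\}_{l=1}^n$ with $z^l=(x^l,u^l)\in Z$, $r^l=\rho(z^l)$ and $y^l=f(z^l)$. Its distance function and its dispersion are

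$$\delta(z)=\min_l\|z-z^l\|,\qquad \alpha^*=\sup_{z\in Z}\delta(z).$$

With $L_{Q_N}=L_\rho\sum_{k=0}^{N-1}(HL_f)^k$, Theorem 6.1 of [3] and its proof give

$$0\le J-B^*\le C\alpha^*,\qquad C=TL_\rho+(1+HL_f)\sum_{N=1}^TL_{Q_N}.\tag{2}$$

Our algorithm takes one more input, a positive number $\alpha\ge\alpha^*$. This number depends only on $Z$ and on the points $z^l$. If $S\subset Z$ is an $e$-net of $Z$, then $\alpha=e+\max_S\delta$ lies in $[\alpha^*,\alpha^*+e]$. For a fixed box of dimension $D$, comparing volumes shows that $\alpha^*$ is at least of order $n^{-1/D}$. A grid of $O(n)$ points therefore gives $\alpha^*$ to any fixed relative precision in $O(n^2)$ operations.

An admissible system is *compatible* if it reproduces $\mathcal F$. Let $B^{\rm opt}(\mathcal F)$ be the infimum of the returns of compatible systems. A bound is *valid* if it is at most $B^{\rm opt}(\mathcal F)$. The best possible right-hand side in a statement such as (2), for the actual system and with unlimited computation, is thus

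$$\Gamma(\alpha)=\sup\{J-B^{\rm opt}(\mathcal F):\ \mathcal F\text{ has dispersion at most }\alpha\}.$$

Our aim is to determine $\Gamma$ and to attain it efficiently.

## III. Sensitivity of the return to disturbances

An *$e$-trajectory* is a sequence $\xi_0=x_0,\xi_1,\dots,\xi_{T-1}$ in $X$ whose disturbances

$$w_t=\xi_{t+1}-f(\pi_t(\xi_t)),\qquad 0\le t\le T-2,$$

have norm at most $e$. We write $R(\xi)=\sum_{t=0}^{T-1}\rho(\pi_t(\xi_t))$ and define the nondecreasing function

$$\Omega(a)=J-\inf\{R(\xi)-TL_\rho a:\ \xi\text{ is an }L_fa\text{-trajectory}\}.\tag{3}$$

Let $V_t(x)$ be the reward that the actual system collects under $h$ during steps $t,\dots,T-1$, starting from $x$. Let $\lambda_t$ be the smallest Lipschitz constant of $V_t$. The next estimate is a version of the simulation lemma [6].

**Lemma 3.1 (Linear estimate of $\Omega$):** For all $a\ge0$,

$$\Omega(a)\le a\Big(TL_\rho+L_f\sum_{t=1}^{T-1}\lambda_t\Big)\le a\sum_{N=1}^TL_{Q_N}.$$

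*Proof:* Summing the identities $V_t(\xi_t)=\rho(\pi_t(\xi_t))+V_{t+1}(f(\pi_t(\xi_t)))$, with $V_T=0$, gives

$$J-R(\xi)=\sum_{t=0}^{T-2}\big[V_{t+1}(f(\pi_t(\xi_t)))-V_{t+1}(\xi_{t+1})\big]\le\sum_{t=0}^{T-2}\lambda_{t+1}\|w_t\|.$$

This proves the first inequality. Composing Lipschitz maps gives $\lambda_t\le HL_{Q_{T-t}}$. The second inequality then follows from $HL_fL_{Q_N}=L_{Q_{N+1}}-L_\rho$. ■

## IV. Computing a lower bound from chains of four-tuples

The bound $B^*$ is the largest penalized return of a sequence of four-tuples. We instead take the smallest return among the sequences that could follow the actual trajectory.

Fix $\epsilon\in(0,1]$. For each $l$, let $W_l\subset X$ be a finite set such that every point of $X\cap\mathbb B(x^l,\alpha)$ is within $\epsilon\alpha$ of $W_l$. The basic choice, available in any normed space, is $\epsilon=1$ and $W_l=\{x^l\}$. If $\dim E=d$, there are such sets with $|W_l|\le(1+2/\epsilon)^d$.

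For $1\le t\le T-1$, write $l\to_tl'$ if some *witness* $\xi\in W_{l'}$ satisfies

$$\|\xi-y^l\|\le(L_f+\epsilon)\alpha,\qquad\|\pi_t(\xi)-z^{l'}\|\le(1+H\epsilon)\alpha.\tag{4}$$

A *chain* is a sequence $l_0,\dots,l_{T-1}$ with $\|\pi_0(x_0)-z^{l_0}\|\le\alpha$ and $l_{t-1}\to_tl_t$ for all $t\ge1$. We define

$$\hat B=\min_{\text{chains}}\ \sum_{t=0}^{T-1}r^{l_t}-TL_\rho\alpha.$$

Table I computes $\hat B$ in $O(Tn^2\max_l|W_l|)$ operations, counting an evaluation of a norm or of $h$ as one operation. For the basic choice this is $O(Tn^2)$.

> **Inputs:** $x_0$, $h$, $\mathcal F$, $L_f$, $L_\rho$, $L_h$, $\alpha$, $\epsilon$, and the sets $W_l$.
>
> **Output:** $\hat B$.
>
> **Algorithm:**
> 1. Set $D_0(l)=r^l$ if $\|\pi_0(x_0)-z^l\|\le\alpha$, and $D_0(l)=+\infty$ otherwise.
> 2. For $t=1,\dots,T-1$ and every $l'$, set $D_t(l')=r^{l'}+\min\{D_{t-1}(l):l\to_tl'\}$, with $\min\emptyset=+\infty$.
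> 3. Return $\min_lD_{T-1}(l)-TL_\rho\alpha$.

TABLE I. A shortest-path algorithm for computing $\hat B$.

**Theorem 4.1 (Validity):** A chain exists, and $\hat B\le B^{\rm opt}(\mathcal F)\le J$.

*Proof:* Let $(g,\rho')$ be a compatible system with trajectory $(x_t)$. Choose $l_t$ with $\|\pi_t(x_t)-z^{l_t}\|\le\alpha$. For $t\ge1$ we have

$$\|x_t-y^{l_{t-1}}\|=\|g(\pi_{t-1}(x_{t-1}))-g(z^{l_{t-1}})\|\le L_f\alpha.$$

Since $\|x_t-x^{l_t}\|\le\alpha$, some $\xi\in W_{l_t}$ is within $\epsilon\alpha$ of $x_t$. This point satisfies (4) for $(l_{t-1},l_t)$, so $(l_t)$ is a chain. Finally, $\rho'(\pi_t(x_t))\ge r^{l_t}-L_\rho\alpha$, so the return of $(g,\rho')$ is at least $\hat B$. ■

## V. Tightness of the lower bound $\hat B$

The witnesses of a chain form a disturbed trajectory of the actual system. This observation gives the tightness of $\hat B$.

**Theorem 5.1 (Tightness):** For every sample of dispersion at most $\alpha$,

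$$0\le J-\hat B\le\Omega\big((1+\mu+\epsilon\eta)\alpha\big).\tag{5}$$

*Proof:* Put $a=(1+\mu+\epsilon\eta)\alpha$. Take a minimizing chain with witnesses $\xi_1,\dots,\xi_{T-1}$, and set $\xi_0=x_0$. For every $t$ we have $\|\pi_t(\xi_t)-z^{l_t}\|\le(1+H\epsilon)\alpha$. By (4) and (1),

$$\|w_t\|\le\|\xi_{t+1}-y^{l_t}\|+\|f(z^{l_t})-f(\pi_t(\xi_t))\|\le\big(L_f+\epsilon+\ell_f(1+H\epsilon)\big)\alpha\le L_fa.$$

Similarly,

$$r^{l_t}-L_\rho\alpha\ge\rho(\pi_t(\xi_t))-\big(L_\rho+\ell_\rho(1+H\epsilon)\big)\alpha\ge\rho(\pi_t(\xi_t))-L_\rho a.$$

Hence $\xi$ is an $L_fa$-trajectory, and $\hat B\ge R(\xi)-TL_\rho a\ge J-\Omega(a)$. ■

The valid bound $\max\{\hat B,B^*\}$ satisfies both (2) and (5), so nothing is lost relative to [3].

**Corollary 5.2 (Stable closed loops):** Suppose that any two closed-loop trajectories of the actual system, started at the same time from $x$ and $x'$, are at most $A\beta^k\|x-x'\|$ apart after $k$ steps, where $0\le\beta<1$. Then

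$$J-\hat B\le(2+\epsilon\eta)\Big(L_\rho+\frac{L_fH\ell_\rho A}{1-\beta}\Big)T\alpha.$$

*Proof:* We have $\lambda_t\le H\ell_\rho A/(1-\beta)$. Apply Lemma 3.1 to (5). ■

The algorithm does not need $A$ or $\beta$, and it remains valid if the loop is unstable.

We now show that earlier bounds cannot behave in this way. Enlarge the state space to $X\times\mathbb R$, with norm $(\|x\|^2+\nu^2)^{1/2}$. Identify $X$ with $X\times\{0\}$, and let the policy ignore $\nu$. Call a bound *dimension-blind* if its value remains valid for this enlarged problem.

The bound $B^*$ is dimension-blind, because its value is unchanged and its proof applies in any normed space. So are the relaxations of [2] in the single-action Euclidean case, which the two settings share. The strongest of them is a Lagrangian dual of squared Lipschitz inequalities. Its Lagrangian has the same quadratic part in each state coordinate, and that part is positive semidefinite whenever the infimum is finite. An extra coordinate in which all data vanish therefore leaves the dual function unchanged.

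**Proposition 5.3 (Dimension-blind bounds):** For every system and every sample, a dimension-blind bound $B$ satisfies

$$J-B\ge(L_\rho-\ell_\rho)\,\delta(\pi_0(x_0))\sum_{t=0}^{T-1}(L_f-\ell_f)^t.$$

*Proof:* For $z=((x,\nu),u)$, let $\delta(z)$ be the distance to the sample in the enlarged space, so that $\delta(z)\ge|\nu|$. The system

$$g(z)=\big(f(x,u),(L_f-\ell_f)\delta(z)\big),\qquad\rho'(z)=\rho(x,u)-(L_\rho-\ell_\rho)\delta(z)$$

is compatible. Its first state component follows the actual trajectory. Along its own trajectory, $\delta$ is multiplied by at least $L_f-\ell_f$ at each step. Summing its rewards gives the claim. ■

For example, take $X=[-1,1]$, one action, $f(x)=x/2$, $\rho(x)=x$ and $x_0=0$, with $L_f=3$, $L_\rho=2$ and $L_h=0$. For even $n$, sample the odd multiples of $\alpha=1/n$. Every dimension-blind bound has a gap of at least $2.5^{T-1}\alpha$, whereas Theorem 5.1 and Lemma 3.1 give $J-\hat B\le16T\alpha$.

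## VI. Optimality of the tightness for each system

Throughout this section we make the following assumption.

**(A)** The spaces $E\ne\{0\}$ and $E'$ are finite-dimensional, and $Z$ is bounded. Moreover, $\mathbb B(y,2(1+L_f)\alpha)\subset X$ for every $y\in f(Z)\cup\{x_0\}$.

This assumption does not involve $T$. Under (A), every sequence of disturbances of norm at most $L_f\alpha$ generates a trajectory in $X$, whose return depends continuously on the disturbances. Hence $\Omega$ is continuous on $[0,\alpha]$.

We also use a gluing fact. A map on a normed space that is $L$-Lipschitz on each member of a locally finite closed cover is $L$-Lipschitz, as one sees by restricting it to a segment. A set is *$e$-separated* if its distinct points are at least $e$ apart.

Given a disturbed trajectory, we shall build a compatible time-invariant system that imitates it. Three lemmas provide the empty regions, the expanding branches placed in them, and an orbit through these branches.

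**Lemma 6.1 (Samples with holes):** Let $0<a<\alpha$, and let $P$ be a $2a$-separated set with $\mathbb B(p,a)\subset X$ for all $p\in P$. There is a sample of dispersion at most $\alpha$ whose states $x^l$ are all at distance at least $a$ from $P$.

*Proof:* Let $X'$ be the set of points of $X$ at distance at least $a$ from $P$. It contains the sphere of radius $a$ around each $p\in P$, so every point of $X$ is within $a$ of $X'$. Sample a finite $(\alpha-a)$-net of $X'\times U$, chosen inside that set. ■

**Lemma 6.2 (Expanding branches):** Let $\tau>0$ and $p_0\in E$. There are a $2\tau$-separated set of *centers*, containing $p_0$, and a 1-Lipschitz map $\phi:E\to E$ such that:

- every point of $E$ is within $2\tau$ of a center;
- $\|\phi\|\le\tau/4$, and $\phi$ vanishes outside the open balls of radius $\tau$ around the centers;
- $\phi(p+v)=v/2$ for every center $p$ and all $\|v\|\le\tau/2$.

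The map remains 1-Lipschitz if it is reset to zero on any collection of these balls.

*Proof:* Take a maximal $2\tau$-separated set containing $p_0$. For a center $p$ and $\|v\|\le\tau$, put

$$\phi(p+v)=\chi(\|v\|)v,\qquad\chi(s)=\min\{1/2,\,1-s/\tau\},$$

and put $\phi=0$ elsewhere. Then $\|\phi\|\le\max_ss(1-s/\tau)=\tau/4$. For $\|v'\|\le\|v\|\le\tau$,

$$\|\phi(p+v)-\phi(p+v')\|\le\Big(\chi(\|v\|)+\frac{\|v'\|}{\tau}\Big)\|v-v'\|\le\|v-v'\|.$$

The map vanishes on the spheres, so gluing completes the proof. ■

**Lemma 6.3 (Steering):** Let $\tau,\kappa>0$, and let $p_0=x_0,p_1,\dots,p_{T-1}\in E$. For $t\le T-2$, let $A_t:\mathbb B(p_t,\tau)\to E$ be continuous and satisfy

$$\|y-A_t(x)\|\le\kappa\tau/2\quad\text{for all }x\in\mathbb B(p_t,\tau),\ y\in\mathbb B(p_{t+1},\tau).$$

Then there are vectors $v_t$ of norm at most $\tau/2$ such that the points $\tilde x_t=p_t+v_t-v_0$ satisfy

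$$\tilde x_0=x_0,\qquad\tilde x_{t+1}=A_t(\tilde x_t)+\kappa v_t\quad(t\le T-2).$$

*Proof:* Set $v_{T-1}=0$. Whenever all $v_t$ have norm at most $\tau/2$, we have $\tilde x_t\in\mathbb B(p_t,\tau)$. Hence

$$(v_t)_{t\le T-2}\mapsto\big((\tilde x_{t+1}-A_t(\tilde x_t))/\kappa\big)_{t\le T-2}$$

maps $\mathbb B(0,\tau/2)^{T-1}$ continuously into itself. Brouwer's theorem gives a fixed point. ■

Our first converse concerns a given sample. Call a sample *$a$-porous*, for $a>0$, if the following two conditions hold:

- $\delta(\pi_0(x_0))\ge a$;
- for every $t$, each ball $\mathbb B(x,2a)\subset X$ contains a point $c$ with $\delta(\pi_t(c))\ge a$.

The second condition holds whenever the pairs $z^l$ are $2a$-separated, as on a grid. Indeed, suppose that $\|\pi_t(x)-z^l\|<a$. On the boundary of $\mathbb B(x,2a)$ the corresponding distance exceeds $a$, so it equals $a$ at some point $c$ of the ball. Separation then gives $\delta(\pi_t(c))=a$.

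**Theorem 6.4 (Converse for a given sample):** Suppose that $\theta=260H\sqrt\eta<1$. For every horizon and every $a$-porous sample of dispersion at most $\alpha$,

$$\Omega\big((1-\theta)a\big)\le J-B^{\rm opt}(\mathcal F)\le J-\hat B\le\Omega\big((1+2\eta)\alpha\big).$$

The proof uses two scales. The coarse position of the state selects the disturbance applied now. Its fine position inside a hole determines the later choices.

*Proof:* The last two inequalities follow from Theorems 4.1 and 5.1. For the first, put $s=\sqrt\eta<1/260$ and

$$\Lambda=\frac{2a}{s},\qquad\tau=62sa,\qquad b=a-4H\tau=(1-248Hs)a,\qquad\sigma=(1-3s)L_f.$$

Then $b>0$, $\tau<a/4$, $\Lambda\ge6a$ and $\sigma b\ge(1-\theta)L_fa$.

Let $\xi$ be an $L_f(1-\theta)a$-trajectory, and set $w_{T-1}=0$. The vectors $e_t=w_t/(\sigma b)$ have norm at most 1. Since $1/s^2\le L_f$, we have $3\Lambda\le6sL_fa\le L_fa$. As $a\le\alpha$, assumption (A) gives $\mathbb B(\xi_t,3\Lambda)\subset X$.

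*Coarse scale.* Apply Lemma 6.2 with radius $\Lambda$ and prescribed center $x_0-\Lambda e_0/2$. Multiply the resulting map by $4/\Lambda$ and call it $\psi$. Then $\|\psi\|\le1$, the map $\psi$ is $(2s/a)$-Lipschitz, and $\psi(p+\Lambda e/2)=e$ for every center $p$ and all $\|e\|\le1$. We can thus choose points $q_t$ with

$$q_0=x_0,\qquad\psi(q_t)=e_t,\qquad\|q_t-\xi_t\|\le5\Lambda/2.$$

By porosity there are $c_t\in\mathbb B(q_t,2a)$ with $\delta(\pi_t(c_t))\ge a$ and $c_0=x_0$.

*Fine scale.* Apply Lemma 6.2 with radius $\tau$ and prescribed center $x_0$, obtaining $\phi$. Choose centers $p_t$ within $2\tau$ of $c_t$, with $p_0=x_0$. Every $x\in\mathbb B(p_t,\tau)$ is within $3\tau$ of $c_t$, so

$$\|x-q_t\|\le3a,\qquad\|x-\xi_t\|\le3\Lambda,\qquad\delta(\pi_t(x))\ge a-3H\tau\ge b+\tau.\tag{6}$$

*The orbit.* Let $A_t(x)=f(\pi_t(x))+\sigma b\psi(x)$. For $x\in\mathbb B(p_t,\tau)$ and $y\in\mathbb B(p_{t+1},\tau)$,

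$$y-A_t(x)=(y-\xi_{t+1})+\big(f(\pi_t(\xi_t))-f(\pi_t(x))\big)+\sigma b\big(\psi(q_t)-\psi(x)\big).$$

Using (6), (1) and $L_f\le1.02\,\sigma$, we obtain

$$\|y-A_t(x)\|\le3\Lambda(1+H\ell_f)+6s\sigma a\le6sL_fa+6s\sigma a\le\sigma\tau/5.$$

Lemma 6.3 with $\kappa=2\sigma/5$ now provides $v_t$ and $\tilde x_t$.

*The dynamics.* For $z=(x,u)\in E\times E'$, define

$$\gamma(z)=\min\Big\{1,\frac{(\delta(z)-b)_+}{\tau}\Big\},\qquad G(z)=\min\{\delta(z),b\}\,\psi(x)+\tfrac45\gamma(z)\phi(x+v_0).$$

On $\{\delta\le b\}$ we have $G=\delta\psi$, which is $(1+2s)$-Lipschitz there. On $\{\delta\ge b\}$ we have $G=b\psi+\frac45\gamma\phi(\cdot+v_0)$, whose Lipschitz constant is at most $2s+\frac45(1+\frac14)=1+2s$. By gluing, $g=f+\sigma G$ has Lipschitz constant at most

$$\big(s^2+(1-3s)(1+2s)\big)L_f\le L_f.$$

Since $\|G\|\le b+\tau/5\le a$, assumption (A) shows that $g$ maps into $X$. Also, $G$ vanishes at every $z^l$.

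By (6), $\gamma(\pi_t(\tilde x_t))=1$. Moreover, $\phi(\tilde x_t+v_0)=\phi(p_t+v_t)=v_t/2$. Therefore

$$g(\pi_t(\tilde x_t))=A_t(\tilde x_t)+\tfrac25\sigma v_t=\tilde x_{t+1}\qquad(t\le T-2),$$

so $(\tilde x_t)$ is the trajectory of $g$.

*The reward.* Let $\rho'=\rho-(1-\eta)L_\rho\delta$. The system $(g,\rho')$ is compatible, and (6) gives

$$\begin{aligned}\rho'(\pi_t(\tilde x_t))-\rho(\pi_t(\xi_t))&\le3\Lambda H\ell_\rho-(1-s^2)L_\rho b\\&\le\big(6s-(1-249Hs)\big)L_\rho a\\&\le-(1-\theta)L_\rho a.\end{aligned}$$

Hence $B^{\rm opt}(\mathcal F)\le R(\xi)-TL_\rho(1-\theta)a$. Taking the infimum over $\xi$ finishes the proof. ■

We can now characterize $\Gamma$. Part (a) below is asymptotically exact, part (b) needs only moderate conservatism, and part (c) allows any slack in the constants.

**Theorem 6.5 (Optimal tightness):** We have $\Gamma(\alpha)\le\Omega((1+\mu+\epsilon\eta)\alpha)$, and $\hat B$ achieves this guarantee. Conversely, the following hold for every horizon.

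(a) If $\theta=260H\sqrt\eta<1$, then $\Gamma(\alpha)\ge\Omega((1-\theta)\alpha)$.

(b) If $\eta<1/13$, then $\Gamma(\alpha)\ge\Omega((1-13\eta)\alpha/4)$.

(c) If the $T$ pairs $\pi_t(\xi_t)$ of every $L_f\alpha$-trajectory are at mutual distances at least $2\alpha$, then $\Gamma(\alpha)\ge\Omega((1-\mu)\alpha)$.

*Proof:* The upper bound follows from Theorems 4.1 and 5.1. Since $\Omega$ is continuous, it suffices to prove each lower bound with an arbitrary $a\in(0,\alpha)$ in place of $\alpha$ on its right-hand side.

(a) Let $P$ be a maximal $2a$-separated subset of $\{p:\mathbb B(p,a)\subset X\}$ containing $x_0$. By maximality, every ball $\mathbb B(x,2a)\subset X$ meets $P$. The sample of Lemma 6.1 is therefore $a$-porous, and Theorem 6.4 applies.

(b) Put $a'=(1-13\eta)a/4$ and $\sigma=(1-\eta)L_f$. Let $\xi$ be an $L_fa'$-trajectory. Since $L_f>13$, assumption (A) gives $\mathbb B(\xi_t,4a)\subset X$.

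Apply Lemma 6.2 with radius $a$ and prescribed center $p_0=x_0$, and choose centers $p_t$ within $2a$ of $\xi_t$. Reset $\phi$ to zero around all other centers. For $x\in\mathbb B(p_t,a)$ and $y\in\mathbb B(p_{t+1},a)$,

$$\|y-f(\pi_t(x))\|\le3a(1+H\ell_f)+L_fa'\le\sigma a/4.$$

Lemma 6.3, with $A_t=f\circ\pi_t$ and $\kappa=\sigma/2$, provides $v_t$ and $\tilde x_t$. Take the sample given by Lemma 6.1 for $P=\{p_t-v_0:0\le t<T\}$. The system

$$g(x,u)=f(x,u)+\sigma\phi(x+v_0),\qquad\rho'=\rho-(1-\eta)L_\rho\delta$$

is admissible by (1) and (A). It reproduces the sample, and its trajectory is $(\tilde x_t)$.

We have $\delta(\pi_t(\tilde x_t))\ge a-\|v_t\|\ge a/2$ and $\|\tilde x_t-\xi_t\|\le3a$. Hence

$$\rho'(\pi_t(\tilde x_t))-\rho(\pi_t(\xi_t))\le\Big(3\eta-\frac{1-\eta}2\Big)L_\rho a\le-L_\rho a'.$$

Thus $\Gamma(\alpha)\ge J-R(\xi)+TL_\rho a'$, and we take the supremum over $\xi$.

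(c) Let $\xi$ be an $L_f(1-\mu)a$-trajectory, and put $\zeta_t=\pi_t(\xi_t)$. Let $O$ be the union of the disjoint open balls of radius $a$ around the $\zeta_t$. A point of $Z$ in the ball around $\zeta_t$ reaches the sphere when its state is moved away from $\xi_t$ by at most $a$. It stays in $Z$ by (A). A finite $(\alpha-a)$-net inside $Z\setminus O$ therefore has dispersion at most $\alpha$. The system

$$g(z)=f(z)+\sum_{t=0}^{T-2}\Big(1-\frac{\|z-\zeta_t\|}{a}\Big)_+w_t,\qquad\rho'=\rho-(1-\mu)L_\rho\delta$$

is compatible with this sample, by gluing and (A). Its trajectory is $\xi$, and its return is at most $R(\xi)-TL_\rho(1-\mu)a$. We again optimize over $\xi$. ■

The hypothesis of (c) holds for all small $\alpha$ whenever the $T$ actual state-action pairs are distinct.

As an illustration of (b), suppose that $\eta\le1/26$ and that (A) holds at $9\alpha$. Then every sample of dispersion at most $\alpha$ satisfies

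$$J-\hat B\le\Omega(14\alpha/13)\le\Omega(9\alpha/8)\le\Gamma(9\alpha).\tag{7}$$

The factor 9 is independent of the horizon, the dimension, the norms and the system.

## VII. Hardness without conservative constants

Some hypothesis is needed for (7), whatever polynomial algorithm is used. When $L_f<1$, a policy can erase the information stored in the state, and time invariance then imposes combinatorial constraints.

**Theorem 7.1:** Fix $c\ge1$. There are a fixed system and fixed constants $L_f,L_\rho,L_h$, with $\mu=1/2$, for which the following task is NP-hard. Given a piecewise affine policy listed for each time step, a number $\alpha$, and a sample of dispersion at most $\alpha$, output a valid bound $B$ with $J-B\le\Gamma(c\alpha)$.

*Proof:* Let $X=[-4,4]$ and $U=[-12,12]\times[0,1]^2$, with the sum norm on $U$. Set

$$f(x,u)=u_1/4,\quad\rho(x,u)=-u_3,\quad x_0=0,\quad L_f=1/2,\quad L_\rho=2,\quad L_h=24.$$

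We reduce from 3-SAT. Consider a formula with $M$ clauses and $m$ variables, where $m$ is padded to a power of two. Write a literal as $(i,s)$ with $1\le i\le m$ and $s=\pm1$.

Put $\alpha=2^{3-k}$ and $T=M(12k+4)$, where $k$ is the least positive integer with $\alpha\le1/m$ and $4c\alpha T\le1$. Both $T$ and $1/\alpha$ are polynomial in the size of the formula. Sample the grid on which $u_2$ is an odd multiple of $\alpha/2$ and the other three coordinates are multiples of $\alpha/4$. It has polynomial size and dispersion at most $\alpha$.

The policy is $h(t,x)=(4\Phi_t(x),b_t,\Psi_t(x))$. Let $[y]_p^q$ denote $y$ clipped to $[p,q]$. Each clause is handled by a block of steps, in which each of its literals $(i,s)$ receives in turn:

- $3k$ reading steps, with $\Phi=0$ and $b=i/m$;
- $k$ doubling steps, with $\Phi(x)=[2x]_{-1}^1$ and $b=0$;
- one test step, with $\Phi(x)=3[2sx-1]_0^1$ and $b=0$.

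These formulas for $\Phi$ apply when $x\le3/2$. In all these steps $\Phi=3$ for $x\ge5/2$, $\Phi$ is affine on $[3/2,5/2]$, and $\Psi=0$. The block ends with one step having $\Phi\equiv0$, $b=0$ and $\Psi(x)=[x-2]_0^1$. The actual state remains at 0, so $J=0$.

*Satisfiable case.* Let $(s_i)$ be a satisfying assignment. The dynamics

$$g(x,u)=f(x,u)+\tfrac14\sum_is_i\big(\alpha/2-|u_2-i/m|\big)_+$$

together with $\rho$ form a compatible system. Starting from 0, reading leads to $s_i\alpha/8$ and doubling leads to $s_i$. The test then leads to 3 if the literal is true, and to 0 otherwise. Starting from 3, the steps of a literal lead back to 3. Every block thus earns $-1$, and validity forces $B\le-M$.

*Unsatisfiable case.* Let $(g,\rho')$ be compatible with any sample of dispersion at most $c\alpha$. Then $|g-f|\le c\alpha\le1/4$ and $|\rho'-\rho|\le3c\alpha$. In particular, every block starts in $I=[-1/4,1/4]$.

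Starting from $I$, reading and doubling keep the state in $[-5/4,5/4]$. On this interval a reading step is $1/2$-Lipschitz, since its action is constant, and a doubling step is $9/2$-Lipschitz. These $4k$ steps therefore compose to a 1-Lipschitz map $S_i$ on $I$, which depends on the literal only through $i$.

Choose $s_i=\pm1$ with $s_iS_i(0)\ge0$. If $(i,s)$ is false under this assignment, then $sS_i(x)\le1/4$ on $I$, so its test step returns the state to $I$. Some clause has three false literals, and its block ends with $\Psi=0$. The return is therefore at least

$$-(M-1)-3c\alpha T\ge-M+1/4.$$

Hence $\Gamma(c\alpha)\le M-1/4$, which forces $B\ge-M+1/4$. The value of $B$ thus decides satisfiability. ■

## VIII. Conclusions and future research

We have replaced the guarantee $C\alpha^*$ of [3] by the sensitivity $\Omega$ of the actual system. The computational cost is unchanged once a bound on the dispersion is available. The new guarantee holds for every admissible system, and it is linear in the horizon for stable closed loops. Under (A) and with conservative constants, it is optimal for each system at every horizon, up to a factor in the dispersion that tends to one.

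The numerical constants have not been optimized. In particular, the factor 260 makes Theorem 6.4 an asymptotic statement. We have not characterized $\Gamma$ for recurrent trajectories when $\eta\ge1/13$. Theorem 7.1 shows that efficient optimality cannot extend to all of that range unless P = NP, and locating the threshold remains open. It would also be useful to find the counterpart of $\Omega$ for stochastic systems.
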